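# On the exact recovery of signs and ranks from nonlinear mixtures of any number of sources

Claude

*Autonomous unpublished manuscript*

## Abstract

A cascade of linear principal component analysis (PCA) and independent component analysis (ICA) approximately inverts a random two-layer nonlinear mixture when the hidden sources are numerous. The known explanation rests on the central limit theorem and leaves an error that additional sensors do not remove. This work asks what the cascade computes when the number of sources is fixed, possibly at two. We prove an ordinal separation theorem. For a monotone nonlinearity, and in the limit of many sensors, the leading principal components other than common modes form a rotated copy of a vector that has exactly the signs and the rank order of the sources. The laws of the sources and weights need only be invariant under permutations and sign-flips, so they may be sparse or heavy-tailed. Binary sources are recovered without error. For Gaussian weights and standard nonlinearities, we also prove a correlation inequality showing that the principal components inherit the kurtosis sign of two broad families of sources. Linear ICA then removes the rotation and has no spurious local optimum, although its outputs need not be independent. The squared distance to this limit decays inversely with the number of nonlinear bases.

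## 1 Introduction

In blind source separation (BSS), hidden sources must be inferred from mixtures whose generating process is unknown. For linear mixtures of independent non-Gaussian sources, PCA followed by ICA solves the problem (Comon, 1994). For nonlinear mixtures, independence alone does not determine the sources (Hyvärinen & Pajunen, 1999).

Isomura & Toyoizumi (2021) found that the linear cascade nevertheless works when $N_s$ sources drive $N_f$ nonlinear bases through Gaussian weights and $N_f\gg N_s\gg1$. Their error estimate has one term of order $N_s/N_f$ and another of order $1/N_s$. They also noted that simulations sometimes succeed with few sources, where their analysis does not apply. This raises a question. When only the number of bases and sensors grows, does the remaining error confuse the sources with one another, or does the cascade get something exactly right?

Other approaches to nonlinear BSS use auxiliary variables (Khemakhem et al., 2020) or restrict the mixture to be post-nonlinear, isometric, or conformal (Taleb & Jutten, 1999; Lyu & Fu, 2022; Horan et al., 2021; Buchholz et al., 2022). Singularities of the source density can also identify the sources or quantized versions of them (Barin-Pacela et al., 2024; Manring & Huang, 2026). These results concern nonlinear inverse models. Closer to our question, Singer (2006) separated linear mixtures using a graph Laplacian in the small-bandwidth limit, where its eigenfunctions factorize. Atkins et al. (1998) showed that one eigenvector recovers a one-dimensional latent order. The kernels considered here are multidimensional and nonlocal, and their eigenfunctions generally neither factorize nor have a closed form.

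We show that signs and ranks survive exactly. The proof replaces the central limit theorem with a positivity property of reflections. To our knowledge, this is the first exact guarantee for the linear cascade at a fixed number of nonlinearly mixed sources.

## 2 Results

### 2.1 Overview

Let $s\in\mathbb R^{N_s}$, with $N_s\ge2$, have law $\mu$. The sensory inputs are

$$x=B(f_1,\dots,f_{N_f})^T,\qquad f_k(s)=f(A_k\cdot s+a_k).\tag{2.1}$$

The nonzero matrix $B\in\mathbb R^{N_x\times N_f}$ is fixed independently of the weights $A_k$ and offsets $a_k$. We write $\mathrm E$ for the average over sources and $\mathrm E_A$ for the average over weights and offsets. PCA and ICA use exact averages over $s$.

Let $\Gamma$ be the group of permutations and sign-flips of the coordinates. We assume the following throughout.

- **(A1)** The law $\mu$ is $\Gamma$-invariant and is not concentrated at zero.
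- **(A2)** The pairs $(A_k,a_k)$ are independent and identically distributed (i.i.d.), their law is unchanged when $\Gamma$ acts on $A_k$, and $\mathrm E_A\mathrm E[f_k^6]<\infty$.
- **(A3)** The function $f$ is nondecreasing. Either it is strictly increasing and $A_k$ is not almost surely zero, or it is nonconstant and $A_k$ has full support and is independent of $a_k$.

Symmetric i.i.d. sources, as used by Isomura and Toyoizumi, satisfy (A1), but independence is not required. For bounded $f$, neither the sources nor the weights need any moments.

Put $\bar f_k=f_k-\mathrm E[f_k]$ and $G=B^TB/\operatorname{tr}[B^TB]$. Viewed as functions of $s$, the unit-variance principal components of $x$ are eigenfunctions of the operator

$$T_B=\sum_{k,l}G_{kl}\,\bar f_k\otimes\bar f_l$$

on $L^2(\mu)$, where $(g\otimes h)v=g\,\mathrm E[hv]$. With $m=\mathrm E_A[\bar f_k]$, its mean is

$$S=T+\Big(\sum_{k\ne l}G_{kl}\Big)m\otimes m,\qquad T=\mathrm E_A[\bar f_k\otimes\bar f_k].\tag{2.2}$$

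We call the $\Gamma$-invariant functions *common modes* and denote their subspace of $L^2(\mu)$ by $\mathcal I$. Functions of the total power $|s|^2$ are examples, and so is $m$. Because $T$ commutes with $\Gamma$, it preserves $\mathcal I$ and $\mathcal I^\perp$. On $\mathcal I^\perp$, centering has no effect, and both $S$ and $T$ equal the integral operator with kernel

$$K(s,s')=\mathrm E_A[f_k(s)f_k(s')].$$

We first identify the leading eigenspace on $\mathcal I^\perp$. We then analyze ICA on that eigenspace, and finally return to finite $N_f$.

### 2.2 Ordinal separation theorem

Symmetry organizes eigenfunctions into degenerate families, but does not say which family comes first. Monotonicity decides this. The group $\Gamma$ is generated by reflections in the hyperplanes $s_i=0$ and $s_i=\pm s_j$. For two points on the same side of such a hyperplane, reflecting one of them strictly decreases $K$ (Lemma 1 in Methods). The leading eigenfunction that is odd under the reflection therefore changes sign exactly at the hyperplane. These eigenfunctions, one for each hyperplane, turn out to be linear projections of a single $N_s$-dimensional vector (Lemma 2). Hence we obtain the following theorem.

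**Theorem 1 (ordinal separation).** *The largest eigenvalue $\lambda$ of $T$ on $\mathcal I^\perp$ is positive and has multiplicity exactly $N_s$ there. Its eigenspace has an orthonormal basis $u=(u_1,\dots,u_{N_s})^T$ such that, almost surely, $u(\gamma s)=\gamma u(s)$ for all $\gamma\in\Gamma$ and*

$$\operatorname{sign}u_i=\operatorname{sign}s_i,\qquad \operatorname{sign}(u_i\pm u_j)=\operatorname{sign}(s_i\pm s_j)\tag{2.3}$$

*for all $i,j$, where $\operatorname{sign}0=0$.*

Thus $u$ reproduces the signs, zeros, ties, order, and order of magnitudes of the sources. Three consequences illustrate the statement.

First, suppose $s$ is uniform on $\{\pm1\}^{N_s}$. Equation (2.3) makes $u$ a positive multiple of $s$, and $|u|$ is constant by symmetry. Hence

$$u=s.\tag{2.4}$$

In particular, the $1/N_s$ error term of Isomura and Toyoizumi, whose coefficient depends only on $f$, cannot hold for every symmetric source law.

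Second, suppose the sources are i.i.d. with continuous distribution function $\Phi$, and put $t_i=2\Phi(s_i)-1$. Let $R_i$ be the rank of $|u_i|$ in increasing order, and set $\hat t_i=\operatorname{sign}(u_i)R_i/(N_s+1)$. The $|t_i|$ are independent uniform variables on $[0,1]$ whose ranks are the $R_i$. The means and variances of uniform order statistics give

$$\mathrm E[(\hat t_i-t_i)^2]=\frac1{N_s}\sum_{k=1}^{N_s}\frac{k(N_s+1-k)}{(N_s+1)^2(N_s+2)}=\frac1{6(N_s+1)}.\tag{2.5}$$

Ranking therefore recovers the sources up to a component-wise monotone transformation, with an error that is the same for all admissible nonlinearities, weights, and continuous source laws. This includes Cauchy sources observed through bounded bases.

Third, (2.3) cannot be strengthened to linearity, even for large $N_s$. If $A_k$ is a random signed coordinate vector, $a_k=0$, and $f$ is odd and strictly increasing, then $u_i\propto f(s_i)$. The relations in (2.3) are precisely those that every such $f$ preserves.

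### 2.3 Principal components inherit the kurtosis sign of the sources

PCA determines $u$ only up to an orthogonal matrix. The $u_i$ need not be independent, so the usual justification of ICA is unavailable. However, the law of $u$ is $\Gamma$-invariant. For every unit vector $w$, this gives

$$\mathrm E[(w\cdot u)^4]=\alpha\sum_iw_i^4+3\mathrm E[u_1^2u_2^2],\qquad \alpha=\mathrm E[u_1^4]-3\mathrm E[u_1^2u_2^2].\tag{2.6}$$

Up to a constant, this is the kurtosis contrast of independent sources (Delfosse & Loubaton, 1995; see Hyvärinen & Hurri, 2004, for sources with dependent variances). It identifies the true axes if $\alpha\ne0$. The remaining issue is whether the nonlinear distortion can cancel or reverse the kurtosis.

Consider *Gaussian bases*, for which $A_k\sim\mathcal N[0,I/N_s]$ and $a_k\sim\mathcal N[0,\tau^2]$ are independent, with $\tau\ge0$. Let $\xi$ be a unit Gaussian variable, and define the Hermite coefficients

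$$h_n(\varrho)=\mathrm E_\xi[f(\varrho\xi)\mathrm{He}_n(\xi)]/\sqrt{n!}.$$

We use one further condition.

- **(H)** The function $f$ has at most polynomial growth, and for each $n\ge1$, $h_n$ does not change sign on $(0,\infty)$.

Positively homogeneous functions satisfy (H). These include the sign, cube, and ReLU functions simulated by Isomura and Toyoizumi. So does $f(t)=\mathrm E_{\omega,\xi}[\operatorname{sign}(t+\omega\xi)]$ for any independent scale $\omega$, because then $h_n(\varrho)$ is a constant times $\mathrm E_\omega[\varrho^n(\varrho^2+\omega^2)^{-n/2}]$. This covers erf, and also tanh, since the logistic law is a Gaussian scale mixture (Andrews & Mallows, 1974).

**Theorem 2 (kurtosis inheritance).** *Suppose that the bases are Gaussian, (H) holds, and the sources are i.i.d.*

*(a) If $s_i=\omega_i\xi_i$, where $\xi_i$ is a unit Gaussian variable and $\omega_i\ge0$ is an independent nonconstant scale, then $\alpha>0$ for every $N_s\ge2$.*

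*(b) Suppose $s_i$ is non-Gaussian with density proportional to $e^{-V(t)}\mathbf 1_{|t|\le L}$, where $0<L\le\infty$, $V$ is even and $C^1$, and $V'$ is convex on $[0,\infty)$. Then $\alpha<0$ for every $N_s\ge4$.*

Part (a) includes Laplace, logistic, Student, and Bernoulli–Gaussian sources, subject to (A2). Part (b) includes uniform and truncated normal sources, as well as densities proportional to $e^{-|t|^p}$ with $p>2$.

For binary sources, (2.4) gives $\alpha=-2$ with any admissible bases. It follows that cancellation is exceptional even without Gaussian weights or (H).

**Proposition 1.** *Let $f$ be bounded, let $p$ be a symmetric law not concentrated at zero, and let $p_{\rm bin}$ be uniform on $\{\pm1\}$. For i.i.d. sources with law $(1-t)p+tp_{\rm bin}$, we have $\alpha\ne0$ for all but finitely many $t\in[0,1]$.*

### 2.4 The finite cascade converges to the ordinal encoder

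Let $q$ be the number of eigenvalues of $S$ above $\lambda$. By Theorem 1, they all belong to common modes. Let $\delta$ be the distance from $\lambda$ to the spectrum of $S$ on the orthogonal complement of $u_1,\dots,u_{N_s}$. It is positive unless a common mode has eigenvalue exactly $\lambda$.

Let $\hat u$ consist of the unit-variance principal components of $x$ numbered $q+1,\dots,q+N_s$. If there are too few, complete them with orthonormal null functions of $T_B$. Put

$$\beta=N_f\|G\|,\qquad M=\mathrm E_A[\operatorname{Var}(f_k)^2].$$

Here $\beta$ is the ratio of the largest to the mean eigenvalue of $B^TB$. It tends to 4 for large square Gaussian matrices. No lower bound on the singular values of $B$ is needed.

**Theorem 3 (finite cascade).** *(a) If $\delta>0$, then, with the minimum taken over orthogonal matrices,*

$$\mathrm E_A\min_\Omega\frac1{N_s}\mathrm E[|\hat u-\Omega u|^2]\le\frac{96\,\beta^2M}{N_sN_f\,\delta^2}.\tag{2.7}$$

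*(b) Fix $N_s$, $\mu$, and the law of the bases, and suppose $\alpha\ne0$. Let $N_f\to\infty$ with $\beta$ and $1/\delta$ bounded. With probability tending to one, the contrast $\operatorname{sign}(\alpha)\mathrm E[(w\cdot\hat u)^4]$ has exactly $2N_s$ local maxima $\pm\hat w_i$ on the unit sphere. After a permutation and sign-flips, the outputs $\tilde u_i=\hat w_i\cdot\hat u$ satisfy*

$$\mathrm E[|\tilde u-u|^2]=O_P(1/N_f).$$

*The $\mu$-probability that $\tilde u$ misses any nonzero sign in (2.3) tends to zero in probability. For binary sources, with probability tending to one, $\operatorname{sign}\tilde u=s$ for all $2^{N_s}$ source vectors.*

When $q=0$, this is the usual cascade on the first $N_s$ principal components. The following cases require no common mode to be discarded.

**Proposition 2.** *In each case below, $S=T$, $q=0$, and $\delta>0$.*

1. *The sources are binary.*
2. *The function $f$ is odd and the offsets vanish. If, in addition, the bases are Gaussian, $f=\operatorname{sign}$, and $s\neq0$ almost surely, then $\delta\ge(4/\pi-1)/N_s$.*
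3. *The bases are Gaussian with $\tau^2=1/N_s$ and $f=\operatorname{sign}$, and there are $N_s\ge10$ independent uniform sources of unit variance. In this case $\delta\ge0.03/N_s$.*

With either explicit gap, (2.7) is $O(\beta^2N_s/N_f)$ with an absolute constant. Case 3 is the main simulation model of Isomura and Toyoizumi, and Theorem 2(b) gives $\alpha<0$ there. Every hypothesis of Theorem 3 is therefore verified for that model. The mean squared error that they observed saturates, while the sign and rank errors tend to zero.

## 3 Discussion

This work separates two reasons for the success of the PCA–ICA cascade. Many sources and dense weights make the leading eigenfunctions nearly linear. Monotonicity and symmetry make them preserve signs and ranks, and this second effect is exact at every source dimensionality. A downstream circuit that only needs to know which source is strongest, or whether a source is positive, loses nothing to the saturating error.

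Lemma 2 also applies beyond equation (2.1). It covers kernel PCA with strictly decreasing radial kernels, infinitely wide monotone networks of any depth, and the ordering of skewed sources. It has a consequence for random walks as well. Kassabov (2011) computed the spectral gap of finite Coxeter groups. Ivrissimtzis & Peyerimhoff (2013, Remark 1.11) conjectured that, for an irreducible group, the second eigenvalue of every positively weighted walk on the standard generators has multiplicity equal to the rank. They proved this in rank three. The Remark in Section 4.2 derives it in every rank.

Several limitations remain. Exactness relies on the symmetry of the source and weight laws. Outside Proposition 2, common modes may precede the relevant eigenspace, and Theorem 3 assumes that their number is known. Theorem 2(b) leaves $N_s=2,3$ open. Finally, the constants in Theorem 3(b) may depend on $N_s$, and we have not analyzed finite samples or online Hebbian learning.

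## 4 Methods

We abbreviate $d=N_s$ and $N=N_f$. For $r\neq0$, let $\sigma_r$ be the reflection in $r^\perp$, and let $H_r=\{s:r\cdot s>0\}$. A *root* of a group is a normal vector of one of its reflections. Up to scaling, the roots of $\Gamma$ are $e_i$ and $e_i\pm e_j$. Let

$$\mathcal O_r=\{g\in L^2(\mu):g\circ\sigma_r=-g\}\subset\mathcal I^\perp.$$

Restriction to $H_r$ identifies this space with $L^2(H_r,\mu)$.

### 4.1 Lemma 1

*For every root $r$, we have $\mu(H_r)>0$, and $T$ acts on $\mathcal O_r$ through a kernel that is strictly positive almost everywhere on $H_r\times H_r$.*

*Proof.* The $\Gamma$-orbit of $r$ spans $\mathbb R^d$. Thus an invariant law supported on $r^\perp$ is concentrated at zero, which proves $\mu(H_r)>0$.

On $\mathcal O_r$, the kernel is $K(s,s')-K(s,\sigma_rs')$. Since $K(\sigma_rs,\sigma_rs')=K(s,s')$, it equals

$$\tfrac12\,\mathrm E_A\big[(f_k(s)-f_k(\sigma_rs))(f_k(s')-f_k(\sigma_rs'))\big].\tag{4.1}$$

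Now $A_k\cdot(s-\sigma_rs)=2(A_k\cdot r)(s\cdot r)/|r|^2$. For $s,s'\in H_r$, each factor in (4.1) is therefore zero or has the sign of $A_k\cdot r$. Their product is nonnegative.

If $f$ is strictly increasing, the product is positive whenever $A_k\cdot r\ne0$. This event has positive probability by the spanning argument above. In the other case of (A3), choose $t_0<t_1$ with $f(t_0)<f(t_1)$. Given $a_k$, consider the weights for which the arguments of $f$ at $s,s'$ exceed $t_1$ and those at $\sigma_rs,\sigma_rs'$ are below $t_0$. This set is open and contains large multiples of $r$, so it has positive probability. □

*Remark.* Comparisons across reflecting hyperplanes are classical in majorization theory (Eaton & Perlman, 1977).

### 4.2 Lemma 2

*Let $\Gamma$ be any finite group generated by orthogonal reflections that acts irreducibly on the span $U$ of its roots. Let $\mu$ be an invariant probability law. Suppose $T$ is a compact positive semidefinite operator that commutes with $\Gamma$, and the conclusions of Lemma 1 hold.*

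*Then the top eigenvalue of $T$ on $\mathcal I^\perp$ is positive, and its eigenspace there is $\{v\cdot u:v\in U\}$ for a map $u:\mathbb R^d\to U$. This map satisfies $\|v\cdot u\|_2=|v|$ for $v\in U$. Almost surely, $u(\gamma s)=\gamma u(s)$ for every $\gamma\in\Gamma$, and $\operatorname{sign}(r\cdot u)=\operatorname{sign}(r\cdot s)$ for every root.*

*Proof.* We first apply the Perron–Frobenius argument on $H_r$. The top eigenvalue $\lambda_r$ on $\mathcal O_r$ is positive. A corresponding eigenfunction cannot take both signs on $H_r$, because its absolute value would have a strictly larger Rayleigh quotient. The eigenvalue equation then makes it nonzero almost everywhere on $H_r$. Two such functions cannot be orthogonal. Hence $\lambda_r$ is simple on $\mathcal O_r$, with an eigenfunction $\psi_r$ satisfying $\operatorname{sign}\psi_r=\operatorname{sign}(r\cdot s)$.

Let $\lambda\ge\lambda_r$ be the top eigenvalue on $\mathcal I^\perp$. Its eigenspace $\mathcal E\subset\mathcal I^\perp$ is $\Gamma$-invariant, and

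$$\mathcal E\cap\mathcal O_r\ \text{ is either }\{0\}\text{ or }\mathbb R\psi_r.\tag{4.2}$$

A nonzero $g\in\mathcal E$ is not invariant, so $g-g\circ\sigma_{r_0}\neq0$ for some root $r_0$. Thus $\psi_{r_0}\in\mathcal E$.

With $P$ the orthogonal projection onto $\mathcal E$, define

$$J:U\to\mathcal E,\qquad Jv=P\Big[\frac{v\cdot s}{1+|s|}\Big].$$

We have $(Jv)\circ\gamma=J(\gamma^Tv)$, and $J\neq0$ because $\langle Jr_0,\psi_{r_0}\rangle>0$. The symmetric operator $J^*J$ commutes with $\Gamma$. Irreducibility therefore gives $J^*J=c^2I$ with $c>0$. Defining $u$ by $v\cdot u=Jv/c$ yields the norm identity and equivariance.

For *every* root $r$, the function $r\cdot u$ is now a nonzero element of $\mathcal E\cap\mathcal O_r$. By (4.2), it is a multiple of $\psi_r$. The multiple is positive, since its inner product with $r\cdot s/(1+|s|)$ is $c|r|^2$.

Finally, let $g\in\mathcal E$ be orthogonal to $JU$. For each root, $g-g\circ\sigma_r$ is also orthogonal to $JU$, yet it lies in $\mathbb R\psi_r\subset JU$. It therefore vanishes. Thus $g$ is invariant, and so $g=0$. □

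Signed permutations act irreducibly on $\mathbb R^d$, so Lemmas 1 and 2 prove Theorem 1.

*Remark.* The lemma has three further applications.

(i) For permutations alone, $U$ is the zero-sum hyperplane. Suppose the sources and weights are only permutation-invariant, and neither is almost surely a multiple of $(1,\dots,1)$. Lemma 1 has the same proof, and we obtain $d-1$ components with $\operatorname{sign}(u_i-u_j)=\operatorname{sign}(s_i-s_j)$.

(ii) Lemma 1 holds for any square-integrable positive semidefinite kernel $\kappa(|s|,|s'|,s\cdot s')$ that is strictly increasing in its last argument. An infinitely wide Gaussian layer with a nonconstant monotone activation preserves this property, provided the variances are positive and finite. Indeed, for a centered Gaussian pair with fixed variances, $\mathrm E[f(X)f(Y)]$ strictly increases with the covariance. This follows from (4.1) for Gaussian weights and an arbitrary reflection of the plane.

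(iii) Let $\mathsf P$ be a random walk with positive weights on the standard generators of a finite irreducible Coxeter group. Identify the group with the orbit of an interior point of a chamber, carrying the uniform law. An edge that crosses $r^\perp$ joins a point to its reflection, so it contributes only a diagonal entry to $\mathsf P$ on $\mathcal O_r$. The off-diagonal entries are nonnegative, and the chambers within $H_r$ form a connected graph. Hence $e^{\mathsf P}$ has strictly positive entries on $\mathcal O_r$. Here $\mathcal I$ consists of the constants. Lemma 2 with $T=e^{\mathsf P}$ shows that the second eigenvalue of $\mathsf P$ has multiplicity equal to the rank.

### 4.3 Lemma 3

Let $\ell_1,\dots,\ell_d$ be complex linear forms, closed under conjugation as a set, such that

$$s\cdot s'=\sum_j\ell_j(s)\overline{\ell_j(s')}.$$

Call a function *elementary* if it has the form $h(|s|)Q(s)$, where $h\ge0$ and $Q$ is a monomial in the $\ell_j$ with coefficient one.

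*Suppose the bases are Gaussian, (H) holds, and every integrable elementary function has a real nonnegative expectation. Then there is a function $b(|s|)$, positive for $s\ne0$, such that every monomial $Q$ of degree four satisfies*

$$\mathrm E[Q(u)]\ge\mathrm E[b(|s|)^4Q(s)].\tag{4.3}$$

*Proof.* Put $\varrho=(|s|^2/d+\tau^2)^{1/2}$, and define $\varrho'$ likewise. Mehler's formula gives

$$K(s,s')=\sum_{n\ge0}h_n(\varrho)h_n(\varrho')\Big(\frac{s\cdot s'/d+\tau^2}{\varrho\varrho'}\Big)^n.$$

Let $K_1$ be the sum over $n\ge1$, set to zero if $\varrho\varrho'=0$. The omitted term annihilates $\mathcal I^\perp$, so $K_1=T$ there. By (H), each $h_n$ in $K_1$ can be replaced by its absolute value. Expanding the powers gives

$$K_1(s,s')=\sum_\nu\phi_\nu(s)\overline{\phi_\nu(s')},\qquad \sum_\nu|\phi_\nu(s)|^2\le K(s,s),$$

with every $\phi_\nu$ elementary. Hence, for $g\in L^2$,

$$K_1g=\sum_\nu\mathrm E[\overline{\phi_\nu}g]\,\phi_\nu.\tag{4.4}$$

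By the Cauchy–Schwarz inequality, this series converges absolutely almost everywhere, with all partial sums bounded by

$$\|g\|_2\,(\mathrm E[K(s,s)])^{1/2}K(s,s)^{1/2}.\tag{4.5}$$

This function belongs to $L^6$ by (A2). Thus (4.4) converges in $L^4$, and $K_1:L^2\to L^4$ is bounded.

Let $\mathcal C$ be the closed convex cone in complex $L^4$ generated by the elementary functions in that space. Products and conjugates of elementary functions are elementary. By Hölder's inequality, any product of at most four members of $\mathcal C$ has nonnegative expectation. In particular, (4.4) gives $K_1\mathcal C\subset\mathcal C$.

The function $g_j=\ell_j(s)/(1+|s|)$ lies in $\mathcal C$ and is orthogonal to $\mathcal I$. By Section 4.2, its projection onto $\mathcal E$ is $c\,\ell_j(u)$ with $c>0$. The iterates $\lambda^{-n}K_1^ng_j$ converge to this projection in $L^2$. Applying $K_1$ once more shows that they also converge in $L^4$. Therefore $\ell_j(u)\in\mathcal C$.

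Now apply (4.4) to $g=\ell_j(u)$. All its coefficients are nonnegative. One term from $n=1$ is $h_*\ell_j(s)$, where $h_*=h_1(\varrho)/(\varrho\sqrt d)$. This factor is positive for $s\neq0$, because $f$ is nondecreasing and nonconstant. By symmetry and (2.3), the coefficient of this term is

$$\mathrm E[h_*\overline{\ell_j(s)}\ell_j(u)]=\mathrm E[h_*s_1u_1]>0.$$

With $b=\lambda^{-1}\mathrm E[h_*s_1u_1]\,h_*$, both $b\ell_j(s)$ and $\ell_j(u)-b\ell_j(s)$ belong to $\mathcal C$. Expanding a product of four factors $\ell_j(u)$ proves (4.3). □

*Remark.* Cones with nonnegative product expectations go back to Ginibre (1970). Here the cone is preserved by the covariance operator, which transfers inequalities from the sources to its eigenfunctions.

### 4.4 Proof of kurtosis inheritance

**Part (a).** Take $\ell_1=(s_1+\mathrm is_2)/\sqrt2$, $\ell_2=\overline{\ell_1}$, and $\ell_j=s_j$ for $j\ge3$. Write $s_1+\mathrm is_2=\rho e^{\mathrm i\varphi}$. By sign-flips and quarter-turns, an elementary function has zero mean unless all powers of $s_3,\dots,s_d$ are even and its angular factor is $e^{4\mathrm in\varphi}$ for an integer $n$.

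Condition on $\rho$, $\omega_1,\omega_2$, and $s_3,\dots,s_d$. If both scales are positive, the density of $\varphi$ is proportional to $e^{t\cos2\varphi}$, where $t=\rho^2(\omega_2^{-2}-\omega_1^{-2})/4$. Moreover,

$$\frac1{2\pi}\int_0^{2\pi}e^{4\mathrm in\varphi+t\cos2\varphi}\,d\varphi=\sum_{j\ge0}\frac{(t/2)^{2j+2|n|}}{j!\,(j+2|n|)!}\ge0,$$

with strict inequality if $t\neq0$. If exactly one scale vanishes, then $e^{4\mathrm in\varphi}=1$. If both vanish, only monomials without $\ell_1,\ell_2$ contribute. Thus Lemma 3 applies.

For $Q=\ell_1^4$, the right side of (4.3) is positive because $\omega_1\ne\omega_2$ with positive probability. The left side is $\mathrm E[(u_1+\mathrm iu_2)^4]/4=\alpha/2$.

**Part (b).** We use the four-variable rotation associated with the Lebowitz inequality (Lebowitz, 1974; Ellis et al., 1976), with four sources in place of four replicas. The density comparison below follows Ellis et al. Define orthonormal coordinates $y$ by

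$$\begin{pmatrix}s_1\\s_2\\s_3\\s_4\end{pmatrix}=\frac12\begin{pmatrix}1&1&1&1\\1&1&-1&-1\\1&-1&1&-1\\1&-1&-1&1\end{pmatrix}y.$$

Put $z_j=|y_j|/2$ and $\eta=\operatorname{sign}(y_1y_2y_3y_4)$. The eight numbers $\pm s_i$ are the numbers $\epsilon\cdot z$ with $\epsilon\in\{\pm1\}^4$ and $\prod_j\epsilon_j=\eta$. Thus the density of $y$ has the form $p_\eta(z)$, and $\sum_{i\le4}V(s_i)$ has the form $V_\eta(z)$.

The almost-everywhere derivative $V''$ is locally integrable, even, and nondecreasing in $|t|$. Integration over a centered sliding interval preserves these properties. Hence

$$\Psi(t)=\int_{-z_1}^{z_1}\int_{-z_2}^{z_2}V''(t+t_1+t_2)\,dt_2\,dt_1$$

is even and nondecreasing in $|t|$. It follows that

$$V_+(z)-V_-(z)=\frac12\sum_\epsilon\Big(\prod_j\epsilon_j\Big)V(\epsilon\cdot z)=\Psi(z_3+z_4)-\Psi(z_3-z_4)\ge0.$$

Also, $\max_{i\le4}|s_i|$ equals $\sum_jz_j$ when $\eta=+1$ and is no larger when $\eta=-1$. The cutoff therefore acts in the same direction, and $p_-\ge p_+$.

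If equality held almost everywhere, the law would be invariant under $y_1\mapsto-y_1$. Then $s_1-y_1$ and $s_2-y_1$ would be independent, where $y_1=\frac12\sum_{i\le4}s_i$. The Darmois–Skitovich theorem states that if two linear forms in independent variables are independent, every variable appearing in both is Gaussian. This is excluded, so $p_->p_+$ on a set of positive measure.

Take $\ell_1=-y_1$, $\ell_j=y_j$ for $j=2,3,4$, and $\ell_j=s_j$ for $j\ge5$. An elementary function has zero mean unless its first four exponents have equal parity and the others are even. If all are even, it is nonnegative. If the first four are odd, its mean is nonnegative because $p_-\ge p_+$.

Thus Lemma 3 applies, and the right side of (4.3) is positive for $Q=\ell_1\ell_2\ell_3\ell_4$. To evaluate the left side, polarize (2.6). The isotropic term vanishes on four orthogonal directions. Each of the first four coordinates contributes $-\alpha/16$ to the remaining term. Hence $-\alpha/4>0$. □

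### 4.5 Proof of Proposition 1

In the Hilbert space of square-integrable functions of $(A_k,a_k)$, put $D_s=f_k(s)-f_k(\sigma_{e_1}s)$. These vectors are uniformly bounded. If $\mu_t$ is the joint source law, the operator $\int D_s\otimes D_s\,\mu_t(ds)$ is a self-adjoint polynomial in $t$.

By (4.1), its nonzero eigenvalues are those of $4T$ on $\mathcal O_{e_1}$. Its top eigenvalue $4\lambda_t$ is therefore simple and isolated for every $t\in[0,1]$. Such an eigenvalue, and a choice of unit eigenvector $c_t$, are locally analytic in $t$ (Kato, 1976, Chapter VII).

Up to sign, $u_1(s)=\langle c_t,D_s\rangle/\sqrt{4\lambda_t}$, and $u_2$ is obtained by exchanging $s_1$ and $s_2$. Thus $\alpha$ is analytic near every point of $[0,1]$. It equals $-2$ at $t=1$, so it has finitely many zeros. □

### 4.6 Convergence of the finite cascade

**Part (a).** Put $Y_k=\bar f_k-m$ and $g_k=\sum_{l\ne k}G_{kl}$. Then $\Delta=T_B-S$ equals

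$$\sum_kG_{kk}(\bar f_k\otimes\bar f_k-T)+\sum_{k\ne l}G_{kl}Y_k\otimes Y_l+\sum_kg_k(Y_k\otimes m+m\otimes Y_k).$$

By independence, the root-mean-square Hilbert–Schmidt norms of these sums are at most $\|G\|_F\sqrt M$, $\|G\|_F\sqrt{2M}$, and $|g|\sqrt M$. The last bound uses

$$2\|m\|_2(\mathrm E_A\|Y_k\|_2^2)^{1/2}\le\mathrm E_A\|\bar f_k\|_2^2\le\sqrt M.$$

We have $\|G\|_F^2\le\beta/N$ and $|g|\le\sqrt N\|G-\operatorname{diag}G\|\le\beta/\sqrt N$. Since $\beta\ge1$,

$$\mathrm E_A\|\Delta\|_{\rm HS}^2\le(2+\sqrt2)^2\beta^2M/N\le12\beta^2M/N.\tag{4.6}$$

We next use the perturbation argument of Yu et al. (2015). Let $\hat\lambda_j$ be the eigenvalue of $\hat u_j$. The Hoffman–Wielandt inequality gives $\sum_j(\hat\lambda_j-\lambda)^2\le\|\Delta\|_{\rm HS}^2$. Since $(S-\lambda)\hat u_j=(\hat\lambda_j-\lambda)\hat u_j-\Delta\hat u_j$,

$$\delta^2\sum_j\|(I-P)\hat u_j\|_2^2\le4\|\Delta\|_{\rm HS}^2.$$

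The sum on the left is $\sum_j\sin^2\vartheta_j$, where the $\vartheta_j$ are the principal angles between the two subspaces. Also,

$$\min_\Omega\mathrm E|\hat u-\Omega u|^2=2\sum_j(1-\cos\vartheta_j)\le2\sum_j\sin^2\vartheta_j.$$

Together with (4.6), this proves (2.7).

**Part (b).** The selected eigenvalues converge in probability to $\lambda>0$. When $\hat\lambda_j>0$, the function $\hat u_j$ is a combination of the $\bar f_k$ whose coefficient vector has squared length at most $\|G\|/\hat\lambda_j$. Hence

$$\hat u_j(s)^2\le\frac{\beta}{\hat\lambda_jN}\sum_k\bar f_k(s)^2.$$

Assumption (A2) gives $\|\hat u_j\|_6=O_P(1)$. Also $u_j=\lambda^{-1}Ku_j\in L^6$, because the bound (4.5) holds for $Kg$ with any bases.

Rotate $\hat u$ by the inverse of the optimal $\Omega$. By part (a) and Hölder's inequality with exponents $2,6,6,6$, its fourth moments differ from those of $u$ by $O_P(N^{-1/2})$. The two contrasts therefore differ by this amount in $C^2$ on the sphere.

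A critical point of $\sum_iw_i^4$ on the sphere has $k$ nonzero entries, each equal to $\pm k^{-1/2}$. Its tangential Hessian has eigenvalue $8/k$ with multiplicity $k-1$, and $-4/k$ with multiplicity $d-k$. All critical points are nondegenerate, and the only local maxima are $\pm e_i$.

By the implicit function theorem, a sufficiently small $C^2$ perturbation has exactly one critical point near each of the original critical points. It has the same index, and its displacement is at most a constant times the perturbation. There are no others, because the original gradient is bounded away from zero elsewhere. This proves the count of maxima and the rate for $\tilde u$.

For $r\in\{\pm e_i,\pm e_i\pm e_j\}$ and $\varepsilon>0$, Theorem 1 gives

$$\mu(r\cdot s>0,\ r\cdot\tilde u\le0)\le\mu(0<r\cdot u<\varepsilon)+2\varepsilon^{-2}\mathrm E|\tilde u-u|^2.$$

Let $N\to\infty$ and then $\varepsilon\to0$, and sum over these roots. For binary sources, use $\max_s|\tilde u(s)-s|^2\le2^d\,\mathrm E|\tilde u-s|^2$. □

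### 4.7 Proof of Proposition 2

For binary sources, every common mode is constant. For odd $f$ without offsets, the bases are odd and the common modes are even. In both cases $m=0$ and $T$ vanishes on $\mathcal I$, so Theorem 1 gives $q=0$ and $\delta>0$. In case 3, $m=0$ because $A_k\cdot s+a_k$ is symmetric for every $s$.

For the explicit gaps, define the unit vector $\theta=(\theta_0,\dots,\theta_d)$ as $(0,s)/|s|$ in case 2 and $(1,s)/\sqrt{1+|s|^2}$ in case 3. The Gaussian arcsine law gives

$$K=\frac2\pi\arcsin(\theta\cdot\theta')=\frac2\pi\,\theta\cdot\theta'+\sum_{n\ge3}b_n(\theta\cdot\theta')^n,$$

where $b_n\ge0$ and $\sum_nb_n=1-2/\pi$. Put $m_0=\mathrm E[\theta_0^2]$ and $m_1=\mathrm E[\theta_1^2]=(1-m_0)/d$.

The operator $\Lambda$ with kernel $\theta\cdot\theta'$ has norm $\max(m_0,m_1)$. The kernel $(\theta\cdot\theta')^n$ has no larger norm. Indeed, its quadratic form is $\sum_\nu\langle g\Theta_\nu,\Lambda(g\Theta_\nu)\rangle$, where the $\Theta_\nu$ are the entries of $\theta^{\otimes(n-1)}$ and $\sum_\nu\Theta_\nu^2=1$.

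Testing with $\theta_1$ gives $\lambda\ge2m_1/\pi$. After centering, $\Lambda$ is the sum of an operator of rank $d$ and one of norm $\operatorname{Var}(\theta_0)$. The min–max principle therefore gives

$$\lambda-\lambda_{d+1}(T)\ge\frac2\pi\big(m_1-\operatorname{Var}(\theta_0)\big)-\Big(1-\frac2\pi\Big)\max(m_0,m_1).\tag{4.7}$$

If the right side is positive, then $q=0$ and it bounds $\delta$ from below. In case 2, it equals $(4/\pi-1)/d$.

In case 3, put $X=1+|s|^2$. Integration by parts on $[-\sqrt3,\sqrt3]$ gives $\mathrm E[s_ig]=\frac12\mathrm E[(3-s_i^2)\partial_ig]$. Taking $g=s_i/X$ and summing over $i$ yields

$$1-m_0=\mathrm E\Big[\frac{3d+1-X}{2X}-\frac{\sum_is_i^2(3-s_i^2)}{X^2}\Big]\ge\frac{3d+1}2m_0-\frac12-3m_0.$$

Thus $m_0\le1/(d-1)$. Jensen's inequality gives $(\mathrm E\theta_0)^2\ge1/(d+1)$, so $\operatorname{Var}(\theta_0)\le2/(d^2-1)$. For $d\ge10$, the right side of (4.7) is consequently at least

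$$\frac{2}{\pi(d-1)}\Big(2-\frac\pi2-\frac2d-\frac2{d+1}\Big)\ge\frac{0.03}{d}.\qquad\square$$

## References

Andrews, D.F. & Mallows, C.L. (1974) Scale mixtures of normal distributions. J R Stat Soc B 36:99–102.

Atkins, J.E., Boman, E.G. & Hendrickson, B. (1998) A spectral algorithm for seriation and the consecutive ones problem. SIAM J Comput 28:297–310.

Barin-Pacela, V., Ahuja, K., Lacoste-Julien, S. & Vincent, P. (2024) On the identifiability of quantized factors. arXiv:2306.16334.

Buchholz, S., Besserve, M. & Schölkopf, B. (2022) Function classes for identifiable nonlinear independent component analysis. Adv Neural Inf Proc Sys 35.

Comon, P. (1994) Independent component analysis, a new concept? Signal Process 36:287–314.

Delfosse, N. & Loubaton, P. (1995) Adaptive blind separation of independent sources: a deflation approach. Signal Process 45:59–83.

Eaton, M.L. & Perlman, M.D. (1977) Reflection groups, generalized Schur functions, and the geometry of majorization. Ann Probab 5:829–860.

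Ellis, R.S., Monroe, J.L. & Newman, C.M. (1976) The GHS and other correlation inequalities for a class of even ferromagnets. Commun Math Phys 46:167–182.

Ginibre, J. (1970) General formulation of Griffiths' inequalities. Commun Math Phys 16:310–328.

Horan, D., Richardson, E. & Weiss, Y. (2021) When is unsupervised disentanglement possible? Adv Neural Inf Proc Sys 34.

Hyvärinen, A. & Hurri, J. (2004) Blind separation of sources that have spatiotemporal variance dependencies. Signal Process 84:247–254.

Hyvärinen, A. & Pajunen, P. (1999) Nonlinear independent component analysis: existence and uniqueness results. Neural Netw 12:429–439.

Isomura, T. & Toyoizumi, T. (2021) On the achievability of blind source separation for high-dimensional nonlinear source mixtures. Neural Comput 33:1433–1468. arXiv:1808.00668.

Ivrissimtzis, I. & Peyerimhoff, N. (2013) Spectral representations of vertex transitive graphs, Archimedean solids and finite Coxeter groups. Groups Geom Dyn 7. arXiv:1106.2509.

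Kassabov, M. (2011) Subspace arrangements and property T. Groups Geom Dyn 5:445–477.

Kato, T. (1976) Perturbation Theory for Linear Operators, 2nd ed. (Springer).

Khemakhem, I., Kingma, D., Monti, R. & Hyvärinen, A. (2020) Variational autoencoders and nonlinear ICA: a unifying framework. Proc AISTATS, 2207–2217.

Lebowitz, J.L. (1974) GHS and other inequalities. Commun Math Phys 35:87–92.

Lyu, Q. & Fu, X. (2022) Provable subspace identification under post-nonlinear mixtures. Adv Neural Inf Proc Sys 35.

Manring, I. & Huang, K. (2026) Kinks vs. smoothness: identifiability of real analytic nICA for Laplace-like sources. arXiv:2609.21926.

Singer, A. (2006) Spectral independent component analysis. Appl Comput Harmon Anal 21:135–144.

Taleb, A. & Jutten, C. (1999) Source separation in post-nonlinear mixtures. IEEE Trans Signal Process 47:2807–2820.

Yu, Y., Wang, T. & Samworth, R.J. (2015) A useful variant of the Davis–Kahan theorem for statisticians. Biometrika 102:315–323.
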